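# Two Flips Balance, Three Do Not: Order Barriers for Factorized Discrete Langevin Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

Unadjusted discrete Langevin samplers update all coordinates independently, and they pay for this with a stationary bias. For general targets, existing bounds on this bias are at best linear in the effective step size $h$. We study the best possible exponent as $h\downarrow0$ for samplers with a locally balanced continuous-time limit. Square-root rates, rescaled by one state-dependent scalar, give bias $O(h^2)$ on every finite product space without additional energy evaluations. On the hypercube, no other balancing function allows this in one factorized stage that reads only single-flip energy differences. We then prove a matching barrier. No composition of $s$ such stages on $\{0,1\}^d$ has bias $o(h^2)$ on all targets once $d$ is large in terms of $s$ and the balancing function. For permutation-symmetric samplers, $d\ge6$ suffices for every $s$. If each leading-order rate depends only on its own energy difference, third order is possible exactly when $s\ge d/2$. We also bound what larger neighborhoods can achieve, and show that no swap rule lifts the barrier for the joint law of replica exchange.

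## 1 Introduction

Discrete Langevin samplers draw from $\pi(x)\propto\exp U(x)$ on a product space by moving every coordinate at once, independently given the current state (Zhang et al., 2022). Without a Metropolis–Hastings (MH) correction, their invariant law generally differs from $\pi$. Gissler et al. (2026) removed this bias in the small-step limit by building scores from exact energy differences. Anonymous (2027) extended the construction to general product spaces, obtaining the one-stage sampler A-DULA and the two-stage sampler AV-DULA. That paper proves a bias bound $O(h^\gamma)$ for both, with or without replica exchange. Here $\gamma\le1$, and $\gamma=1$ on the hypercube.

Its edge-balance condition constrains only the leading term of the kernel, so much freedom remains. One can change the balancing function, add higher-order corrections, or follow AV-DULA in splitting a step into stages. For differential equations, such devices produce methods of every order. We therefore ask: *how small can the bias of a factorized, unadjusted sampler be made?*

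The answer depends on the geometry of simultaneous flips. The two ends of a double flip share both intermediate states, and with square-root rates this is enough to balance the flux between them. A triple flip is driven by three energies that its destination cannot see. We turn these observations into three results.

1) **Second order is attainable.** We construct S-DULA, which uses the same energy differences as A-DULA and has bias $O(h^2)$ for every target (Theorem 2). On the hypercube with $d\ge2$, no correction based on these differences gives second order with the Barker rates of A-DULA or the perturbation stage of AV-DULA (Theorem 3).

2) **Second order is a barrier.** In high dimension, no fixed number of factorized stages using single-flip differences and a given balancing function does better (Theorem 4). The flip probabilities may depend on those differences arbitrarily, even discontinuously. For edgewise schemes, defined below, the exact threshold for third order is $d/2$ stages (Proposition 5).

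3) **Larger neighborhoods help, but swaps do not help the joint law.** Reading energies within Hamming distance $r$ gives order $r$. For $r\ge2$ and $d\ge4r-2$, one-stage schemes with $O(h^2)$ corrections cannot exceed order $2r-2$ (Theorem 6). Both the second-order bound and the barrier carry over to the joint law of replica exchange (Theorem 7).

### 1.1 Related work

**Factorized Discrete Samplers.** Balancing functions, including the square root, come from Zanella (2020). Xiang et al. (2023) use finite differences in a factorized proposal. For quadratic energies, the parallel square-root kernel is reversible with respect to $\pi$ times a local normalizer (Dai Pra et al., 2012; Zhang et al., 2022). S-DULA builds on this symmetry, which survives for one- and two-coordinate moves under every energy. Sun et al. (2023) interpret factorized proposals as discretized jump processes and note that the treatment of self-transitions matters. Bach & Saremi (2025) introduce the two-stage proximal architecture. Under weak-dependence conditions, Gissler et al. (2026) prove Wasserstein bias $O(h)$ for their one-stage sampler and $O(h^{1/2})$ for the proximal one. We know of no earlier second-order sampler of this type for general energies, nor of an order barrier for the class.

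**Order Barriers.** Splitting methods with nonnegative coefficients have order at most two (Sheng, 1989; Suzuki, 1991). That theorem concerns the dynamics. The invariant law can be more accurate than the dynamics, as is well known for Langevin integrators (Leimkuhler & Matthews, 2013; Abdulle et al., 2014). Indeed, a systematic scan of reversible single-site updates preserves $\pi$ exactly. Our obstruction arises from combining locality with parallel updates. We use Ramsey's theorem to remove dependence on coordinate labels, in the spirit of Naor & Stockmeyer (1995).

## 2 Motivation: What a Factorized Sampler Can See

Our lower bounds are proved on $\mathcal X=\{0,1\}^d$. Write $x^i$ for $x$ with coordinate $i$ flipped, and put $t_i(x)=\pi(x^i)/\pi(x)$. We call $(t_1(x),\dots,t_d(x))$ the *score table* at $x$.

A *balancing function* is any $g:(0,\infty)\to(0,\infty)$ with $g(t)=t\,g(1/t)$. The generator $Q_g$ with rates $Q_g(x,x^i)=g(t_i(x))$ is irreducible and $\pi$-reversible.

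**Definition 1.** An *$s$-stage scheme of radius $r\ge1$* assigns to each energy $U$ and step size $h$ a kernel $P=T_1\cdots T_s$. From state $x$, stage $T_a$ flips the coordinates independently, with probabilities $p_{a,i}(x)$. These are arbitrary functions of $h$, $x$, and the differences $U(y)-U(x)$ for $y$ within Hamming distance $r$ of $x$. We require that, for some balancing function $g$ and all $U,x,i$,
$$\sum_{a=1}^s p_{a,i}(x)=h\,g(t_i(x))+o(h). \tag{1}$$

Condition (1) says that $P=I+hQ_g+o(h)$. Two subclasses will give sharper thresholds:

- A scheme is *symmetric* if it commutes with relabeling the coordinates of the state and the energy.
- A scheme is *edgewise* if $p_{a,i}(x)=h\,g_{a,i}(t_i(x))+o(h)$ for some functions $g_{a,i}$. Every one-stage scheme is edgewise.

A-DULA has one stage, with $g(t)=t/(1+t)$ and $p_{1,i}=hg(t_i)/(1+hg(t_i))$. AV-DULA has $p_{1,i}=h/(1+h)$ and $p_{2,i}=ht_i/(1+ht_i)$, so $g(t)=1+t$. Both are symmetric, edgewise, and of radius one.

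For small $h$, the kernel $P$ has a unique invariant law $\widehat\pi$. Its *bias* is
$$b(U,h):=\|\widehat\pi-\pi\|_{\mathrm{TV}}.$$
A scheme has *order $k$* if $b(U,h)=O(h^k)$ for every $U$. With $s=d$, one can update a single coordinate per stage and have no bias. The question is what can be done with fewer stages.

## 3 A Second-Order Discrete Langevin Sampler

### 3.1 Construction and Finite-Step Convergence

The upper bound holds in the general setting of Anonymous (2027). Let $\mathcal X=\prod_i\mathcal X_i$ be finite, with a connected graph on each $\mathcal X_i$. Let $\ell_i$ be a symmetric penalty that vanishes on the diagonal, equals $D>0$ on edges, and exceeds $D$ on all other pairs. Put $h=e^{-D/\eta}$ and $\Delta_i(x,v)=U(x^{i\to v})-U(x)$, where $x^{i\to v}$ has $i$th coordinate $v$. For $v\ne x_i$, define
$$k_i(x,v)=\exp\Big\{\frac{\Delta_i(x,v)}2-\frac{\ell_i(x_i,v)}\eta\Big\},\qquad W(x)=\sum_i\sum_{v\neq x_i}k_i(x,v).$$

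The *square-root rescaled* sampler, **S-DULA**, updates the coordinates independently. Coordinate $i$ stays with weight $1$ and moves to $v$ with weight $(1+W(x))\,k_i(x,v)$. Equivalently, it is the factorized kernel of Anonymous (2027, equation 5) with self-score zero and the step-dependent score
$$\sigma_i(x,v)=\Delta_i(x,v)+2\log\big(1+W(x)\big). \tag{2}$$
Its limiting generator has rate $e^{\Delta_i/2}$ along each edge. Let $\lambda$ be the spectral gap of this generator, and let $\pi_{\min}=\min_x\pi(x)$.

**Theorem 2.** *Let $T$ be the S-DULA kernel, and suppose $\theta:=\max_xW(x)\le2/5$. For every initial law $\nu$ and every $n\ge0$,*
$$\|\nu T^n-\pi\|_{\mathrm{TV}}\le\frac12e^{-\lambda nh}\sqrt{\chi^2(\nu\mid\pi)}+\frac{5\theta^3}{\lambda h}\Big(1+\log\frac1{\pi_{\min}}\Big).$$

Since $\theta\le h\,e^{\max|\Delta_i|/2}\sum_i(|\mathcal X_i|-1)$, the last term is $O(h^2)$ for every choice of penalties. For a fixed target, accuracy $\varepsilon$ therefore takes $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ iterations. Theorem 3 of Anonymous (2027) gives $O(\varepsilon^{-1/\gamma}\log(1/\varepsilon))$.

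### 3.2 Necessity of the Square Root

**Theorem 3.** *Let $d\ge2$, and consider a radius-one scheme in which only one stage depends on $U$. If $b(U,h)=o(h)$ for every $U$, then $g(t)=c\sqrt t$ for some $c>0$, and all other stages have flip probabilities $o(h)$.*

On the hypercube, the exponent one is thus sharp for A-DULA and AV-DULA. It remains sharp after any $o(h)$ change to their informed stage that is computed from the score table. A target-agnostic perturbation of size $h$ rules out second order, whichever single radius-one stage follows it.

## 4 Order Barriers

### 4.1 Additional Stages

Let $\mathcal U_s$ be the finite set of nonconstant energies on $\{0,1\}^d$ with values in $\{0,\pm\log(16s^3)\}$.

**Theorem 4.** *Consider an $s$-stage scheme of radius one with balancing function $g$. Assume one of the following:*

*(a) the scheme is edgewise and $d\ge2s+1$;*

*(b) the scheme is symmetric and $d\ge6$;*

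*(c) $d\ge d_0(s,g)$, a finite threshold depending only on $s$ and $g$.*

*Then, for a constant $c=c(s,g,d)>0$,*
$$\liminf_{h\downarrow0}\ h^{-2}\max_{U\in\mathcal U_s}b(U,h)\ \ge\ c .$$
*If the flip probabilities depend on $x$ only through its score table, $c$ can be taken independent of $d$.*

The proof varies the energies of three neighbors of a state and examines the mass arriving at the opposite corner of the cube they span. A mixed difference cancels every trajectory with fewer than three flips exactly. This eliminates all higher-order corrections that the scheme might use. After further cancellations, the main term is the flux of simultaneous triple flips. Nonnegativity of the rates keeps that term from vanishing.

The threshold in case (a) cannot be improved.

**Proposition 5.** *If $d\le2s$, there is an edgewise $s$-stage scheme of radius one and order three.*

Hence an edgewise radius-one scheme of order three exists if and only if $s\ge d/2$. This is within a factor two of the number of stages in the exact sequential scan.

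### 4.2 Larger Neighborhoods

**Theorem 6.** *Let $g$ be any balancing function.*

*(i) For all $r,d\ge1$, there is a symmetric one-stage scheme of radius $r$ and order $r$, with $p_{1,i}=hg(t_i)+O(h^2)$.*

*(ii) Let $r\ge2$ and $d\ge4r-2$. No one-stage scheme of radius $r$ with $p_{1,i}=hg(t_i)+O(h^2)$ has bias $o(h^{2r-2})$ for every $U$.*

*(iii) Let $d\ge4r+6$. No symmetric scheme of radius $r$ with $p_{a,i}=hg_a(t_i)+O(h^2)$ has bias $o(h^{2r+2})$ for every $U$, whatever its number of stages.*

In these classes and dimensions, the optimal order is $\Theta(r)$. For $r=2$, parts (i) and (ii) match. Even all double-flip energy differences do not take such a one-stage sampler past the order of S-DULA.

## 5 Parallel Tempering

Anonymous (2027, Appendix D.2) uses a symmetric observable to show, in a two-state example, that swaps cannot restore the product target. The same device gives a general quantitative statement.

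Fix distinct temperatures $1=\tau_1,\tau_2,\dots,\tau_R$. Let $\pi_k\propto e^{U/\tau_k}$ and $\Pi=\bigotimes_k\pi_k$. In each iteration, the replicas move independently by kernels $P_k=I+hQ_k+o(h)$, where $Q_k$ is irreducible and preserves $\pi_k$. A *swap rule* then permutes the resulting states. It may be randomized and may use the entire history.

**Theorem 7.** *(i) Let $U$ be nonconstant, and let $b(U,h)$ be the bias of $P_1$ alone. There is $c>0$ such that, for all small $h$, every swap rule, and every limit point $\mu$ of the time-averaged joint laws,*
$$\|\mu-\Pi\|_{\mathrm{TV}}\ge c\,b(U,h).$$

*(ii) Let two replicas use S-DULA and then swap with probability $\rho h$ times the Metropolis acceptance probability, where $\rho\ge0$ is fixed. Let $\mathbf P$ be the joint kernel and $\lambda_\rho$ the spectral gap of its limiting generator. There is $C<\infty$ such that, for all small $h$ and all $\nu,n$,*
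$$\|\nu\mathbf P^n-\Pi\|_{\mathrm{TV}}\le\tfrac12e^{-\lambda_\rho nh/2}\sqrt{\chi^2(\nu\mid\Pi)}+Ch^2 .$$

Thus S-DULA improves the term $h^\gamma$ in Proposition 4 of Anonymous (2027) to $h^2$. If the cold kernel falls under Theorem 4, no swap rule makes this term $o(h^2)$ for all targets.

## 6 Conclusion

For a fixed number of factorized stages that read single-flip energy differences and have a locally balanced limit, the optimal bias order in high dimension is two. One stage attains it. Two quantitative questions remain open: the exact one-stage order for radius $r\ge3$, and the true growth of the threshold $d_0$, which our proof obtains from Ramsey's theorem.

## A Discussion

**Scope of the barriers.** Each stage in Definition 1 knows only its own input state and uses independent coins. MH corrections, shared randomness, memory across stages, and reweighting of the output lie outside the class. Theorem 7(i) concerns the joint law and makes no claim about the cold marginal alone.

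**Step-size regime.** Orders refer to $h\downarrow0$ with the target fixed, as in Anonymous (2027). The condition $\theta\le2/5$ means that less than one coordinate moves per step on average. We claim no advantage for S-DULA at larger steps.

## B Proofs and Supporting Results

### B.1 Preliminaries

We identify points of $\{0,1\}^d$ with subsets of $[d]$, and use the unnormalized weights $w=e^U$. We write $w(\varphi)=\sum_xw(x)\varphi(x)$. For matrices, $\|\cdot\|_\infty$ is the maximum absolute row sum.

Put $\nabla_i\varphi(x)=\varphi(x^i)-\varphi(x)$ and $\nabla_S=\prod_{i\in S}\nabla_i$. A stage with flip probabilities $p_i$ satisfies
$$T\varphi-\varphi=\sum_{S\neq\emptyset}\Big(\prod_{i\in S}p_i\Big)\nabla_S\varphi. \tag{3}$$

For weights $w_\omega$ indexed by uniform signs $\omega\in\{\pm1\}^m$, the *mixed difference* of a quantity $F(w)$ is
$$\mathsf DF=\mathbb E\big[\omega_1\cdots\omega_mF(w_\omega)\big].$$
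It vanishes whenever $F(w_\omega)$ does not depend on one of the signs.

**Lemma 8.** *Let $P=I+hQ+o(h)$ be a Markov kernel, with $Q$ irreducible and $\pi Q=0$. There are $c,C>0$, depending only on $Q$, such that for small $h$ its bias $b$ satisfies*
$$c\,h\,b\le\|\pi P-\pi\|_1\le2b\,\|P-I\|_\infty\le C\,h\,b.$$

*Proof.* We have $\pi P-\pi=(\pi-\widehat\pi)(P-I)$, which gives the upper bounds. The map $\xi\mapsto\xi Q$ is injective on signed measures of mass zero, and $(P-I)/h\to Q$. This gives the lower bound. ∎

**Lemma 9.** *Let $g$ be a balancing function and $k\ge2$ an integer. Suppose that $u\,[g(v/u)-g(v'/u)]^k$ is independent of $u>0$ for all $v,v'>0$. Then $k=2$ and $g$ is a multiple of $\sqrt t$.*

*Proof.* The hypothesis gives $|g(cv)-g(cv')|=c^{1/k}|g(v)-g(v')|$ for every $c>0$. Two real functions with the same absolute increments agree up to a sign and an additive constant. Hence, for each $c$,
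$$g(cv)=\pm c^{1/k}g(v)+\text{const}.$$
Applying this twice with $\sqrt c$ shows that the sign is positive. Therefore $g(cv)=g(c)+c^{1/k}(g(v)-g(1))$. Exchanging $c$ and $v$ gives
$$(c^{1/k}-1)(g(v)-g(1))=(v^{1/k}-1)(g(c)-g(1)),$$
so $g(v)=\alpha+\beta v^{1/k}$ for some constants $\alpha,\beta$. The balancing identity now reads
$$\alpha+\beta v^{1/k}=\alpha v+\beta v^{1-1/k}.$$
Distinct powers are linearly independent and $g>0$. Hence $\alpha=0$ and $k=2$. ∎

### B.2 Proofs Omitted in Section 3

*Proof of Theorem 2.* **A reversible comparison kernel.** If $y$ differs from $x$ in one or two coordinates, set
$$K(x,y)=\prod_{i:\,y_i\neq x_i}k_i(x,y_i).$$
Set all other off-diagonal entries to zero, and put the remaining mass on the diagonal. The off-diagonal mass is at most $W+W^2/2<1/2$, so $K$ is a lazy Markov kernel.

Up to symmetric penalty factors, $\pi(x)K(x,y)$ equals $\sqrt{\pi(x)\pi(y)}$ for a one-coordinate move. For a move in coordinates $i$ and $j$, it equals
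$$\sqrt{\pi(x^{i\to y_i})\,\pi(x^{j\to y_j})}.$$
Both expressions are symmetric in $x,y$, because $y^{i\to x_i}=x^{j\to y_j}$. Thus $K$ is $\pi$-reversible. Its off-diagonal entries dominate $h$ times the limiting rates, so its spectral gap is at least $\lambda h$. By laziness, $\lambda h\le1$ and
$$\|\nu K^m-\pi\|_1\le e^{-\lambda hm}\sqrt{\chi^2(\nu\mid\pi)}. \tag{4}$$

**One-step error.** Fix $x$. Let $W_i=\sum_{v\ne x_i}k_i(x,v)$, $\kappa=1+W$, and $Z=\prod_i(1+\kappa W_i)$. A move in $m\in\{1,2\}$ coordinates has $T(x,y)=\kappa^mK(x,y)/Z$. We have $\kappa\le Z\le e^{\kappa W}$ and $\kappa\ge e^{W-W^2/2}$. Hence
$$1-\tfrac32W^2\le\kappa/Z\le1,\qquad|\kappa^2/Z-1|\le W.$$
By a union bound, three or more coordinates move with probability at most $(\kappa W)^3/6\le W^3/2$. It follows that
$$\sum_{y\neq x}|T(x,y)-K(x,y)|\le\tfrac32W^2\cdot W+W\cdot\tfrac12W^2+\tfrac12W^3=\tfrac52W^3 .$$
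Including the diagonal gives $\|T-K\|_\infty\le5\theta^3$.

**Accumulation.** We use the standard perturbation argument (Mitrophanov, 2005). Write
$$\nu T^n-\nu K^n=\sum_{j<n}\xi_jK^{n-1-j},\qquad\xi_j=\nu T^j(T-K).$$
Each $\xi_j$ has mass zero and $\|\xi_j\|_1\le5\theta^3$. Applying (4) to point masses gives
$$\|\xi_jK^m\|_1\le5\theta^3\min\{1,\pi_{\min}^{-1/2}e^{-\lambda hm}\}.$$
Comparison with an integral bounds the sum of these minima over $m\ge0$ by $(2+\frac12\log\pi_{\min}^{-1})/(\lambda h)$. Adding (4) and dividing by two proves the theorem. ∎

In the next proofs, we expand $(wP)(y)$ over *trajectories* $(x_0,\dots,x_s=y)$, each with weight $w(x_0)\prod_aT_a(x_{a-1},x_a)$. The *length* of a trajectory is its total number of flips. By (1), a trajectory of length $l$ has weight $O(h^l)$.

*Proof of Theorem 3.* Take any sequence $h\downarrow0$. Pass to a subsequence on which $p_{a,i}(x)/h$ converges for every stage that ignores $U$, and let $\beta_i(x)$ be the sum of these limits. By (1), the remaining stage has limiting rate $g(t_i(x))-\beta_i(x)\ge0$. Every limiting rate along an edge therefore depends on $w$ only at the two ends of that edge.

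Set $w(\emptyset)=u$, $w(\{1\})=v_1$, $w(\{2\})=v_2$, and $w=1$ elsewhere. Let $u$ take two values, and let each $v_j$ take the values $v,v'$. We compute the mixed difference of $(wP-w)(y)$ in $u,v_1,v_2$ at $y=\{1,2\}$.

*Length zero.* Neither this trajectory nor $w(y)$ depends on $u$.

*Length one.* The weight depends on $u$ only if the trajectory starts at $\{1\}$ or $\{2\}$. Say it starts at $\{1\}$. Its weight is $A(u,v_1)B(v_1,v_2)$, where $B=1+O(h)$ is the probability of staying at $y$ after the move. The leading term of $A$ has order $h$ and does not depend on $u$. Differencing in $u$ and $v_2$ gives $o(h)\,O(h)=o(h^2)$.

*Length two.* The coefficient of $h^2$ depends only on the weights at the ends of the two edges whose rates are used. For two separate moves, these are at most three states, one of which is $y$. Such a term misses one of $u,v_1,v_2$. For a double flip from $z$, they are $z$ and two of its neighbors, so only $z=\emptyset$ survives.

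Up to a nonzero constant factor, the coefficient of $h^2$ is therefore the difference in $u$ of
$$u\,[g(v/u)-g(v'/u)]^2.$$
If $b=o(h)$ for all targets, Lemma 8 forces this difference to vanish. Lemma 9 gives $g(t)=c\sqrt t$. Finally, $\beta_i(x)\le\inf g=0$. Since the sequence was arbitrary, the stages that ignore $U$ have flip probabilities $o(h)$. ∎

### B.3 Proofs Omitted in Section 4

#### B.3.1 Isolating Triple Flips

Let $M=16s^3$. A *test weight* equals $1$ off the singletons and takes values in $\{1/M,1,M\}$ on them. There are finitely many test weights.

Given any sequence $h\downarrow0$, pass to a subsequence on which
$$q_{a,i}(x):=\lim p_{a,i}(x)/h$$
exists for all $a,i,x$ and all test weights. Put $\Gamma=g(M)$ and $G=\max\{g(1),\Gamma\}$. Since $g(1/M)=\Gamma/M$, condition (1) gives $\sum_aq_{a,i}(x)=g(t_i(x))\le G$.

Let $B_1,B_2,B_3$ be disjoint *groups* of one or two coordinates. Consider test weights $w_\omega$, $\omega\in\{\pm1\}^3$, in which the weights of the singletons from $B_j$ depend only on $\omega_j$ and all other weights are fixed. A *transversal* is a set of three coordinates, one from each group.

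**Lemma 10.** *For a radius-one scheme and every transversal $y$,*
$$\mathsf D(wP-w)(y)=h^3\,\mathsf D\Big[\sum_a\prod_{e\in y}q_{a,e}(\emptyset)+\sum_a\sum_{\emptyset\ne z\subsetneq y}m_a(z)\prod_{e\in y\setminus z}q_{a,e}(z)\Big]+o(h^3). \tag{5}$$
*Here $m_a(z)$ may depend on $w$ but not on $y$, and $0\le m_a(z)\le15G^{|z|}$. For an edgewise scheme, the second sum has mixed difference zero.*

*Proof.* Say that a state *sees* $B_j$ if it lies within distance one of a singleton from $B_j$. The empty set sees every group. A state of size one or two sees exactly the groups it meets. Larger states see none.

If no state of a trajectory sees $B_j$, its weight does not depend on $\omega_j$, and $\mathsf D$ removes it exactly. The term $w(y)=1$ is also removed. It remains to list the trajectories of length at most three that see all three groups. Let $z$ be the last state of size at most two on such a trajectory.

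*The trajectory visits $\emptyset$.* Since $|y|=3$, it starts at $\emptyset$ and only adds elements of $y$. Its last move is from $z\subsetneq y$ to $y$.

*The trajectory avoids $\emptyset$.* If $|z|=1$, at least two flips follow $z$ and at most one precedes it, so at most two groups are seen. Hence $|z|=2$. Now $z$ and its neighbors see only the groups that $z$ meets. Some earlier state at distance two from $z$ must therefore see a further group. This leaves exactly one flip after $z$, so $z\subset y$. The earlier state has even size, so it equals $\{e,f\}$, with $e\in z$ and $f$ in the group missed by $z$.

In both cases the trajectory follows a shortest route to $z$, of length $|z|$, and then jumps to $y$ at some stage $a$. The route starts at $\emptyset$ or, when $|z|=2$, at one of at most four states $\{e,f\}$. The set of these routes does not depend on $y$. Let $m_a(z)$ be the limit of $h^{-|z|}$ times their total weight over stages $1,\dots,a-1$. Since $m_a(\emptyset)=1$, this proves (5).

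There are at most five starting states, each of weight one. From a given start, one flip contributes at most $G$. Two flips contribute at most $3G^2$, since they occur either simultaneously or in one of two orders. This gives the bound on $m_a(z)$.

For an edgewise scheme, the limiting weight is a product of factors $g_{a,i}(w(x^i)/w(x))$, one for each flip of a coordinate $i$ from a state $x$. Let $z\ne\emptyset$.

- On a route from $\emptyset$, both $x$ and $x^i$ are subsets of $z$.
- On a route from $\{e,f\}$, both contain $e$.
- In the last move, both contain $z$.

So the only singletons involved are contained in $z$. The limiting weight does not depend on the sign of any group that $z$ misses, and $\mathsf D$ removes it. ∎

#### B.3.2 The Second-Order Barrier

*Proof of Theorem 4.* Suppose $H_{a,j},L_{a,j}\ge0$ satisfy $\sum_aH_{a,j}=\Gamma$ and $\sum_aL_{a,j}=\Gamma/M$ for $j=1,2,3$. Expanding the product below gives four negative terms. After summing over $a$, each has size at most $\Gamma^3/M$. Therefore
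$$\sum_a\prod_{j=1}^3(H_{a,j}-L_{a,j})\ge\sum_a\prod_{j=1}^3H_{a,j}-\frac{\Gamma^3}{4s^3}. \tag{6}$$
We show in each case that, along the chosen subsequence,
$$\max_{w,y}|(wP-w)(y)|\ge\frac{\Gamma^3}{32s^3}\,h^3+o(h^3), \tag{7}$$
where $w$ ranges over nonconstant test weights.

**Case (a).** Each coordinate $j$ has a stage $a$ with $g_{a,j}(M)\ge\Gamma/s$. Since $d\ge2s+1$, three coordinates share such a stage. Take them as one-element groups, with $w_\omega(\{j\})=M^{\omega_j}$ and all other weights equal to one. By Lemma 10 and (6), the coefficient of $h^3$ in (5) is
$$\frac18\sum_a\prod_j\big(g_{a,j}(M)-g_{a,j}(1/M)\big)\ge\frac{3\Gamma^3}{32s^3}.$$

**Common setup for (b) and (c).** Take $N\ge3$ disjoint pairs $B_j=\{e_j,e_j'\}$. For uniform $\omega\in\{\pm1\}^N$, set
$$w(\{e_j\})=M^{\omega_j},\qquad w(\{e'_j\})=M^{-\omega_j},$$
and let all other weights equal one. Let $H_{a,j}$ and $L_{a,j}$ be the limiting stage-$a$ rates from $\emptyset$ to the heavier and lighter singleton of $B_j$. They may depend on all of $\omega$, but their sums over $a$ are always $\Gamma$ and $\Gamma/M$.

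Suppose that, for some $\varepsilon\le G$,
$$|q_{a,e_j}(z)-q_{a,e_j'}(z)|\le\varepsilon \tag{8}$$
for all $a,j,\omega$ and all $z$ consisting of one or two coordinates from distinct pairs other than $B_j$.

Let $S$ be a uniform three-element subset of $[N]$. On transversals of $(B_j)_{j\in S}$, let $\varphi_S$ equal $(-1)^{\text{number of primed elements}}$. Let it vanish elsewhere. Define
$$\mathcal R=\mathbb E_{\omega,S}\Big[\Big(\prod_{j\in S}\omega_j\Big)(wP-w)(\varphi_S)\Big].$$
Condition on $S$ and on the signs outside $S$. Then apply (5) and sum over the eight transversals with their signs.

The first sum in (5), multiplied by $\prod_{j\in S}\omega_j$, becomes $\sum_a\prod_{j\in S}(H_{a,j}-L_{a,j})$. In the second sum, each stage and each of the 18 possible sets $z$ contributes
$$\pm\, m_a(z)\prod_{j\in S:\,B_j\cap z=\emptyset}\big(q_{a,e_j}(z)-q_{a,e'_j}(z)\big).$$
By (8), this has size at most $15G^2\varepsilon$. With (6), we obtain
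$$\lim h^{-3}\mathcal R\ \ge\ \mathbb E_{\omega,S}\sum_a\prod_{j\in S}H_{a,j}-\frac{\Gamma^3}{4s^3}-270\,sG^2\varepsilon. \tag{9}$$
Since $\varphi_S$ is supported on eight states, (7) follows once the right side of (9) is at least $\Gamma^3/(4s^2)$.

**Case (b).** Take $N=3$. For $z$ as in (8), exchanging $e_j$ and $e_j'$ fixes both $z$ and its score table. So (8) holds with $\varepsilon=0$. Exchanging two pairs, heavy with heavy and light with light, fixes $w$. So $H_{a,j}=H_a$ does not depend on $j$. By convexity, $\sum_aH_a^3\ge\Gamma^3/s^2$, which suffices.

**Case (c).** Take $N=12s^2$ and $\varepsilon=\Gamma^3/(1080s^3G^2)$. For a test weight, the score table at a state $z$ of size one or two is determined by $z$ and the weights of the singletons contained in $z$.

Color each three-element set $y\subset[d]$ by the list of integers $\lfloor q_{a,e}(z)/\varepsilon\rfloor$. The list runs over all stages $a$, all $\emptyset\neq z\subsetneq y$, all $e\in y\setminus z$, and all assignments of weights $M^{\pm1}$ to the singletons in $z$. Elements of $y$ are indexed by their rank in $y$. The number of colors is bounded in terms of $s$ and $g$.

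Ramsey's theorem (Ramsey, 1930) states that, for any number of colors and any $N$, every coloring of the triples of a sufficiently large set has a $2N$-element subset whose triples all have the same color. This defines $d_0(s,g)$. List such a subset in increasing order and pair consecutive elements. Replacing $e_j$ by $e_j'$ in a transversal preserves all ranks, so (8) holds.

Now fix $\omega$. Summing over all ordered triples of indices and using convexity gives
$$\frac1{N^3}\sum_{i,j,l}\sum_aH_{a,i}H_{a,j}H_{a,l}=\sum_a\Big(\frac1N\sum_jH_{a,j}\Big)^3\ge\frac{\Gamma^3}{s^2}.$$
At most $3N^2$ triples have a repeated index, and each contributes at most $\Gamma^3$. The average over distinct triples is therefore at least $\Gamma^3(s^{-2}-3/N)=3\Gamma^3/(4s^2)$. Each of the two error terms in (9) is at most $\Gamma^3/(4s^2)$. This proves (7).

**From residual to bias.** A test weight has total mass at most $M2^d$, and $\|P-I\|_\infty\le2dGh+o(h)$. Hence (7) and Lemma 8 give $\max_{U\in\mathcal U_s}b(U,h)\ge(c+o(1))h^2$ along the subsequence, with $c=c(s,g,d)>0$. The original sequence was arbitrary, so the claim about the limit inferior follows.

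**Independence of $d$.** Suppose the flip probabilities use $x$ only through its score table. Let $n$ be $2s+1$, $6$, or $d_0$, according to the case. For energies that depend only on the first $n$ coordinates, those coordinates evolve by an $n$-dimensional scheme of the same kind. Its bias is a lower bound for the full bias, because taking marginals cannot increase total variation. So the constant $c(s,g,n)$ applies. ∎

#### B.3.3 Third Order with Two Coordinates per Stage

*Proof of Proposition 5.* Split $[d]$ into at most $s$ blocks of size one or two. Each stage updates one block, and unused stages do nothing. Write $q_i=\sqrt{t_i}$. A one-element block uses $p_i=hq_i$, which is exactly reversible. A two-element block, say $\{1,2\}$, uses
$$p_i=hq_i+h^2\,(q_1q_2-q_i^2-1),\qquad i=1,2.$$
Probabilities are clipped to $[0,1]$, which has no effect for small $h$.

Put $\psi=\sqrt{\pi(x)}$ and $\psi_i=\sqrt{\pi(x^i)}$. Direct multiplication gives
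$$\pi p_i=h\psi\psi_i-h^2(\psi^2+\psi_i^2)+h^2\psi_1\psi_2,$$
$$\pi p_1p_2=h^2\psi_1\psi_2-h^3(\psi\psi_1+\psi\psi_2)+O(h^4).$$
If $f$ is invariant under flipping coordinate $i$, then $\sum_xf\,\nabla_i\chi=0$ for every $\chi$. This applies to $\psi\psi_i$ and to $\psi^2+\psi_i^2$. By (3), only the terms in $\psi_1\psi_2$ remain:
$$\pi(T\varphi-\varphi)=h^2\sum_x\psi_1\psi_2\,\big[\varphi((x^1)^2)-\varphi(x)\big]+O(h^4).$$
The sum vanishes, because $\psi_1\psi_2$ is invariant under flipping both coordinates. Each stage thus preserves $\pi$ up to $O(h^4)$, and so does their product. Lemma 8 gives order three. ∎

#### B.3.4 Larger Neighborhoods

*Proof of Theorem 6.* **Part (i).** For $A\subset[d]$, the *$A$-face* through $x$ consists of the states that agree with $x$ outside $A$. We construct
$$p_i(x)=\sum_{k=1}^rh^k\sum_{A\ni i,\ |A|\le k}c_{k,i,A}(x),$$
where $c_{k,i,A}(x)$ depends on $w$ only through ratios within that face. Start with $c_{1,i,\{i\}}=g(t_i)$, which makes the coefficient of $h$ in $wT-w$ vanish.

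Suppose the coefficients below order $k$ have been chosen. By (3), the coefficient of $h^k$ in $w(T\varphi-\varphi)$ is $\sum_{x,i,A}w(x)\,c_{k,i,A}(x)\nabla_i\varphi(x)$ plus known terms
$$w(x)\prod_{i\in S}c_{k_i,i,A_i}(x)\,\nabla_S\varphi(x),\qquad|S|\ge2,\quad\sum_ik_i=k.$$
Assign each known term to the $A$-face $F$ through $x$, where $A=\bigcup_iA_i$. Then $S\subset A$ and $|A|\le k$. The terms assigned to $F$ add up to $\xi_F(\varphi)$ for a signed measure $\xi_F$ on $F$ of mass zero. This measure depends only on $w|_F$ and is homogeneous of degree one in $w$.

The face is connected, so there is a unique $f_F$ on $F$ with sum zero and $\sum_{i\in A}\nabla_if_F=-\xi_F$. Set $c_{k,i,A}(x)=f_F(x)/w(x)$ for $i\in A$ and $x\in F$. Each $\nabla_i$ is self-adjoint for counting measure, so the coefficient of $h^k$ vanishes.

The resulting scheme is symmetric and has radius $r$. Clipping to $[0,1]$ has no effect for small $h$. Finally, $wT-w=O(h^{r+1})$, and Lemma 8 gives order $r$.

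**A test function for (ii) and (iii).** Take $k$ disjoint pairs $\{e_j,e_j'\}$, and let
$$\varphi(y)=\prod_{j=1}^k(y_{e_j}-y_{e'_j}).$$
By independence, $T_a\varphi(z)$ is a product of $k$ factors of size at most one. A pair disjoint from $z$ contributes the factor $p_{a,e_j}(z)-p_{a,e_j'}(z)$.

In both parts, $w=1$ on sets of size at least two. For $z\neq\emptyset$, the two ratios belonging to a pair disjoint from $z$ then agree, so its factor is $O(h^2)$. Hence
$$T_a\varphi(z)=O\big(h^{2(k-|z|)}\big),\qquad1\le|z|\le k. \tag{10}$$

**Part (ii).** Let $k=2r-1>r$. Set $w(\emptyset)=u$, $w(\{e_j\})=v_j$, and $w=1$ elsewhere. Let $u$ take two values, and let each $v_j$ take the values $v,v'$. Apply the mixed difference in these $k+1$ parameters to
$$\sum_zw(z)\,[T_1\varphi(z)-\varphi(z)].$$
The term for $z$ survives only if $z$ is within distance $r$ of $\emptyset$ and of every $\{e_j\}$. The first condition gives $|z|\le r<k$, so some $e_j$ is not in $z$. The second then gives $|z|\le r-1$.

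For these states $\varphi(z)=0$. By (10), the nonempty ones contribute $O(h^{2r})=o(h^k)$. The empty set contributes
$$h^k\,u\prod_j\big[g(v_j/u)-g(1/u)\big]+o(h^k).$$
If the bias were $o(h^{k-1})$ for every target, Lemma 8 would make the mixed difference $o(h^k)$. Then $u[g(v/u)-g(v'/u)]^k$ would be independent of $u$. Since $k\ge3$, this contradicts Lemma 9.

**Part (iii).** Let $k=2r+3$ and $t>2^ks^{k-1}$. Set $w(\{e_j\})=t$, $w(\{e_j'\})=1/t$, and $w=1$ elsewhere.

Call a function *alternating* if it changes sign under each exchange $e_j\leftrightarrow e_j'$. Such a function equals $\varphi$ times a function of the unpaired coordinates.

Let $E=\{z:|z|\ge r+2\}$. A state in $E$ sees only weights equal to one. Its transition probabilities are therefore those of the constant energy, for which the symmetric scheme commutes with all permutations. It follows that the functions
$$\varphi_s=\varphi,\qquad\varphi_{a-1}=\mathbf 1_E\,T_a\varphi_a$$
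are alternating and supported on $E$. They also satisfy $\varphi_a=\varphi+O(h)$. By independence of the coordinates, $T_a\varphi_a=(1+O(h))\,T_a\varphi$.

Telescoping gives
$$P\varphi=\varphi_0+\sum_aT_1\cdots T_{a-1}\big(\mathbf 1_{E^c}\,T_a\varphi_a\big).$$
Since $w=1$ on $E$, alternation gives $w(\varphi_0)=w(\varphi)=0$. By (10), the nonempty states of $E^c$ contribute $O(h^{2r+4})=o(h^k)$. Only $\emptyset$ remains, and
$$w(P\varphi-\varphi)=h^k\sum_a\big[g_a(t)-g_a(1/t)\big]^k+o(h^k).$$
Expanding as in (6) and using convexity, the sum is at least $g(t)^k(s^{1-k}-2^k/t)>0$. Lemma 8 gives $b(U,h)\ge c\,h^{2r+2}$ for small $h$. ∎

### B.4 Proofs Omitted in Section 5

*Proof of Theorem 7.* **Part (i).** Let $P_\otimes=\bigotimes_kP_k$, and take $F(\mathbf x)=\prod_k\varphi(x^{(k)})$ for a function $\varphi$ on $\mathcal X$. A swap does not change $F$, so the joint process satisfies
$$\mathbb EF(\mathbf X_{n+1})=\mathbb E\,(P_\otimes F)(\mathbf X_n).$$
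Averaging over $n$ gives $\mu(P_\otimes F-F)=0$. Therefore
$$|\Pi(P_\otimes F-F)|\le C_\varphi\,h\,\|\mu-\Pi\|_{\mathrm{TV}}.$$
If $\pi_1(\varphi)=0$, the left side equals
$$|(\pi_1P_1-\pi_1)(\varphi)|\prod_{k\ge2}|\pi_k(\varphi)+O(h)|.$$

Since $U$ is nonconstant, $\pi_k\ne\pi_1$ for $k\ge2$. So none of these measures vanishes identically on the hyperplane $\{\varphi:\pi_1(\varphi)=0\}$. This hyperplane therefore has a basis whose members satisfy $\pi_k(\varphi)\neq0$ for all $k\ge2$.

Apply the estimate to each member of this basis. Since $\pi_1P_1-\pi_1$ also vanishes on constants, we obtain
$$\|\pi_1P_1-\pi_1\|_1\le C\,h\,\|\mu-\Pi\|_{\mathrm{TV}},$$
with $C$ independent of the swap rule. Lemma 8 completes the proof.

**Part (ii).** Replace each S-DULA kernel by its reversible comparison kernel from the proof of Theorem 2, and keep the swap step. The resulting kernel $\mathbf K$ preserves $\Pi$ exactly, and $\|\mathbf P-\mathbf K\|_\infty=O(h^3)$.

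Moreover, $\mathbf K=I+h\mathcal L+o(h)$, where $\mathcal L$ is the $\Pi$-reversible limiting generator. The norm of $\mathbf K$ on mean-zero functions in $L^2(\Pi)$ is thus
$$1-\lambda_\rho h+o(h)\le e^{-\lambda_\rho h/2}$$
for small $h$, and the same holds for its adjoint. This gives (4) for $\mathbf K$, with $\lambda_\rho/2$ in place of $\lambda$. The accumulation step in the proof of Theorem 2 then bounds the additional error by $O(h^3)/(\lambda_\rho h)=O(h^2)$. ∎
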